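\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\nh}[1]{\lVert #1\rVert_{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks

\title{High dimensional discriminant rules with shrinkage\\ after inexact decorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes versions of linear discriminant analysis decorrelate the data with an estimated precision matrix, and then shrink the mean difference as though its $p$ coordinates had unit variance. We ask how much of the benefit of shrinkage a rule based on this mean difference can retain when the variances are only known to lie within $\epsilon\asymp p^{-c}$ of one. The benchmark is the separation achieved by the best coordinatewise shrinkage function. The mean vector is arbitrary, provided that the benchmark exceeds a fixed power of $\log p$. The largest fraction of the benchmark that can be guaranteed is $1$ for $c\ge 1/2$, exactly $1/\sqrt2$ for every $0<c<1/2$, and of order $(\log p)^{-1/4}$ for $c=0$. In the middle range we also determine the exact trade-off between the efficiencies under exact and inexact decorrelation. Explicit $f$-modeling rules attain these bounds. In contrast, the usual kernel and nonparametric maximum likelihood rules can be no better than guessing while the benchmark grows as a power of $p$.

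\noindent{\bf Keywords}: High dimensional discriminant analysis; Decorrelation; Nonparametric empirical Bayes; Unknown variances; Minimax efficiency
\end{abstract}

\section{Introduction}

Classification with far more features than observations is routine in genomics and imaging, and Fisher's linear rule remains a standard tool for it. The rule needs a precision matrix and a mean difference. In high dimensions the noise in the sample mean difference can reduce the rule to guessing \cite{FF}, so this vector has to be shrunk.

Empirical Bayes methods learn the shrinkage function from the data, through the marginal density ($f$-modeling) or through the prior ($g$-modeling) \cite{E14}. See \cite{GP,E09,DZ} for their use in classification. For correlated features, Park, Baek and Park \cite{PBP} and Kim, Park and Park \cite{KPP} first multiply the data by the square root of an estimated precision matrix. The latter paper compares a kernel rule (NPEB) with a rule based on the nonparametric maximum likelihood estimator (NPMLE). Its theory treats the decorrelation as exact. Its simulations suggest that this matters: after decorrelation by the graphical lasso, neither method improves appreciably on the sample mean.

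This leads to our question. \emph{How accurate must the decorrelation be for shrinkage to keep its full benefit, and what is the best that the shrinkage step can do when it is less accurate?}

Existing theory covers neighboring situations. With known variances, empirical Bayes estimators come close to the best coordinatewise rule \cite{BG,JZ,CW}, and Han and Zhang \cite{HZ} extend this to correlated coordinates. Chen, Deb and Ignatiadis \cite{CDI} bound the regret of the NPMLE when the normal working model is only approximate, at the cost of an additive term. Such a term is informative when the signal is large compared with the model error. In classification the signal can be smaller than the model error by a power of $p$ and still allow a vanishing error rate. Unknown variances can be handled when replicates are available \cite{Ho,ISSM}, but the shrinkage steps of \cite{PBP,KPP} see only the decorrelated means. Fan, Jin and Yao \cite{FJY} obtain optimal phase boundaries with an estimated sparse precision matrix in a rare and weak signal model. In multiple testing, the confounding of small effects with a misspecified null variance is familiar from the empirical null \cite{E04,JC}. We know of no result that determines what this confounding costs a classifier.

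We make two contributions. First, we determine that cost for general mean vectors, with lower bounds that apply to every function of the decorrelated mean difference. Variance errors of order $p^{-1/2}$ cost nothing. Errors of any larger polynomially small order cost exactly a factor $\sqrt2$ in separation. Errors of constant order, however small, cost a factor of order $(\log p)^{1/4}$. Second, we show that the NPEB and NPMLE rules fall short of these bounds by a power of $p$. For NPEB this happens even under exact decorrelation, which corrects a statement in \cite{KPP}.

Section~\ref{sec:rules} sets up the model and defines the rules. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendices.

\section{Construction of discriminant rules}\label{sec:rules}

We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$ and $L=\log p$. The Euclidean and operator norms are denoted by $\|\cdot\|$. Functions act on vectors coordinatewise, and $0/0=0$.

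\subsection{Decorrelation with an estimated precision matrix}

Let $X_{ij}\sim N_p(\mu_i,\Sigma)$, $i=1,2$, $j=1,\dots,n$, be independent. Let $\hat\Omega$ be a positive definite matrix computed from the within-group residuals or from external data. It is independent of the group means, and we regard it as fixed. The decorrelated mean difference is
\[
z=\sqrt{n/2}\;\hat\Omega^{1/2}(\bar X_1-\bar X_2)\sim N_p(\theta,K),\qquad K=\hat\Omega^{1/2}\Sigma\hat\Omega^{1/2},
\]
where $\theta=\sqrt{n/2}\,\hat\Omega^{1/2}(\mu_1-\mu_2)$. Both $\theta$ and $K$ are unknown.

A \emph{rule} is any measurable map $w=w(z)\in\mathbb R^p$. It assigns $x^{new}$ to group 1 when $w^\top\hat\Omega^{1/2}\{x^{new}-(\bar X_1+\bar X_2)/2\}>0$. Given $z$, its error rate in either group is
\[
\Phi\Big(-\theta^\top w\Big/\sqrt{(2n+1)\,w^\top Kw}\Big).
\]
Following \cite{KPP}, we measure a rule by its \emph{separation}
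\[
V=\theta^\top w/\|w\|.
\]
For well conditioned $K$, the error rate tends to zero exactly when $V/\sqrt n\to\infty$. If also $\|K-I_p\|\to0$, its logarithm is asymptotic to $-V^2/(4n+2)$.

Put $v_j=K_{jj}$, $f_j(x)=\phi_{v_j}(x-\theta_j)$, $F=\sum_jf_j$ and $G=\sum_j\theta_jf_j$. Our benchmark is
\begin{equation}\label{eq:oracle}
V_*=\sup_\psi\frac{E\,\theta^\top\psi(z)}{\{E\|\psi(z)\|^2\}^{1/2}}=\Big(\int G^2/F\Big)^{1/2}.
\end{equation}
This is the proxy separation of \cite{DJ}, maximized over all coordinatewise functions. These include the identity and all thresholding rules. The maximizer $\psi_*=G/F$ is the posterior mean that empirical Bayes methods try to estimate.

Fix $\kappa\ge2$, and for $0\le\epsilon\le1/2$ let
\[
\mathcal P(\epsilon)=\Big\{(\theta,K):\ \|K\|\le\kappa,\ \max_j|K_{jj}-1|\le\epsilon,\ V_*\ge L^{10}\Big\}.
\]
No sparsity, boundedness or moment condition is imposed on $\theta$. Throughout,
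\[
\epsilon=\epsilon_0p^{-c}\quad\text{with fixed }0<\epsilon_0\le1/2\text{ and }c\ge0.
\]

\subsection{Estimation of the mean vector}

The NPEB and NPMLE rules of \cite{KPP} for the mean difference both have the form
\begin{equation}\label{eq:plugin}
w_j=z_j+\hat f'(z_j)/\hat f(z_j).
\end{equation}
For NPEB, $\hat f=p^{-1}\sum_j\phi_{1/L}(\cdot-z_j)$. For NPMLE, $\hat f=\phi*\hat\Pi$, where $\hat\Pi$ maximizes $\prod_j(\phi*\Pi)(z_j)$ over all distributions $\Pi$.

We start from a binned version of \eqref{eq:plugin}. Let $T=\lceil L\rceil$ and $\lambda=L^8$, and let $h$ be the largest power of $2$ not exceeding $L^{-5}$. Divide $W=[-T,T]$ into bins $I_k$ of length $h$, with midpoints $x_k$ and counts $N_k=\#\{j:z_j\in I_k\}$. Set $\hat F=(N_k+\lambda)/h$ on $I_k$.

Let $\mathcal H$ be the space of functions that are constant on each bin and equal to a multiple of $x$ outside $W$. We give it the data dependent inner product
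\[
\ip{\psi}{\chi}=\int_W\psi\chi\hat F+\sum_{z_j\notin W}\psi(z_j)\chi(z_j),
\]
so that $\|\psi(z)\|\le\nh{\psi}$. Each $\psi\in\mathcal H$ defines the rule $w=\psi(z)$. Let $\iota\in\mathcal H$ equal $x_k$ on $I_k$ and $x$ outside $W$. With $B_k(x)=(1-|x-x_k|/h)_+$, our first rule is
\[
\hat\psi_1=\frac{\sum_j\{z_jB_k(z_j)-B_k'(z_j)\}}{N_k+\lambda}\ \text{ on }I_k,\qquad \hat\psi_1(x)=x\ \text{ outside }W.
\]
For a function $U$, we write $[U]$ for the element of $\mathcal H$ that equals $\int B_kU/(N_k+\lambda)$ on $I_k$ and vanishes outside $W$.

\subsection{Rules for inexact decorrelation}

\paragraph{The case $0<c<1/2$.}
The variance errors add a polynomial bias to $\hat\psi_1$. We remove all of it except the linear term, which cannot be identified, and then hedge against that term.

Fix $\beta\in(0,\pi/4]$. If $\|z\|^2\ge p(1+\sqrt\epsilon)$, put $\hat\psi_2=\hat\psi_1$. Otherwise let $q=\lceil1/c\rceil$ and $\xi_0=(\log L)^{1/4}$, and solve
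\begin{equation}\label{eq:ecf}
\sum_{m=0}^{2q+1}\hat\gamma_m(\mathrm i\xi)^m=\frac{e^{\xi^2/2}}p\sum_{j=1}^pe^{\mathrm i\xi z_j},\qquad \xi=\pm\xi_0,\dots,\pm(q+1)\xi_0 .
\end{equation}
The solution is real by conjugate symmetry. The idea of reading null parameters from the empirical characteristic function at high frequencies is due to Jin and Cai \cite{JC}. With the Hermite polynomials $H_m=(-1)^m\phi^{(m)}/\phi$, set
\[
\hat d=\hat\psi_1-\sum_{m=3}^{2q+1}2\lfloor m/2\rfloor\,\hat\gamma_m\,[pH_{m-1}\phi],\qquad y=\frac{[pH_1\phi]}{\nh{[pH_1\phi]}}.
\]
Write $\hat d=\nh{\hat d}(y\cos\alpha+y_\perp\sin\alpha)$, where $0\le\alpha\le\pi$ and $y_\perp$ is a unit vector orthogonal to $y$. Let $\alpha'$ be the point of $[\beta,\pi/2-\beta]$ nearest to $\alpha$, and put
\[
\hat\psi_2=y\cos\alpha'+y_\perp\sin\alpha'.
\]
Here $y$ is close to the direction of the sample mean. For $\beta=\pi/4$, the rule gives equal weight to this direction and to the part of the shrinkage estimate orthogonal to it.

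\paragraph{The case $c=0$.}
Now the data need not reveal which range of values of $|z_j|$ carries the signal. We therefore spread the squared weight evenly over all ranges, using weights of size $\hat F^{-1/2}$, with more weight where $\log\hat F$ bends sharply.

Let $T_0=\lceil8\sqrt L\rceil$ and $\hat F_s(t)=\hat F(t)+\hat F(-t)$. Call $x$ \emph{light} if $\hat F(x)\le\hat F(-x)/3$. Call a dyadic interval $J\subset[2,T_0]$ of length $h\le|J|\le1$ \emph{flat} if
\[
\hat F(x+r)\hat F(x-r)\le8\hat F(x)^2\quad\text{whenever }|x|\in J,\ 0\le r\le|J|.
\]
Let $\mathcal J$ be the set of maximal flat intervals, and let $3J$ be the concentric interval of length $3|J|$. Put $\omega(t)=\max\{|J|^{-1/2}:J\in\mathcal J,\ t\in3J\}$, with $\max\emptyset=0$. Define
\begin{align*}
\chi_1(x)&=\sgn(x)\,\omega(|x|)\big\{\hat F_s(|x|)^{-1/2}+\eta_1\mathbf 1\{x\text{ is light}\}\hat F(x)^{-1/2}\big\},\\
\chi_2(x)&=\iota(x)\mathbf 1\{|x|>T_0\}.
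\end{align*}
Let $\hat A(t)=\frac12\sum_j\sgn(z_j)\mathbf 1\{|z_j|>t\}$. Let $\chi_3$ vanish for $|x|>T_0$ and at light points with $|x|>2$. On every other bin, let it be the point of $[-1,1]$ nearest to $\hat A(|x_k|)/\hat F(x_k)$. The third rule is
\[
\hat\psi_3=\chi_1+\chi_2/\nh{\chi_2}+\eta_2\,\chi_3/\nh{\chi_3},
\]
where $\eta_1,\eta_2>0$ are sufficiently small absolute constants, chosen in this order.

\section{Asymptotic results under inexact decorrelation}\label{sec:results}

A sequence of rules has \emph{efficiency} $\rho$ on a class $\mathcal P$ if, for every $\eta>0$,
\[
\inf_{(\theta,K)\in\mathcal P}P\{V\ge(\rho-\eta)V_*\}\to1\qquad\text{as }p\to\infty.
\]

\begin{theorem}\label{thm:main}
Let $\epsilon=\epsilon_0p^{-c}$.
\begin{enumerate}
\item[(i)] If $c\ge1/2$, then $\hat\psi_1$ has efficiency $1$ on $\mathcal P(\epsilon)$, and no rule has a larger efficiency.
\item[(ii)] If $0<c<1/2$, then $\hat\psi_2$ has efficiency $\cos\beta$ on $\mathcal P(0)$ and $\sin\beta$ on $\mathcal P(\epsilon)$. Conversely, if a rule has efficiency $\rho_0\ge0$ on $\mathcal P(0)$ and $\rho\ge0$ on $\mathcal P(\epsilon)$, then
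\[
\rho_0^2+\rho^2\le1 .
\]
In particular, the largest efficiency on $\mathcal P(\epsilon)$ is $1/\sqrt2$.
\item[(iii)] If $c=0$, there is a constant $C=C(\epsilon_0)$ such that $\hat\psi_3$ satisfies
\[
\inf_{\mathcal P(\epsilon)}P\{V\ge C^{-1}(\log p)^{-1/4}V_*\}\to1,
\]
while for all large $p$ every rule satisfies
\[
\sup_{\mathcal P(\epsilon)}P\{V\le C(\log p)^{-1/4}V_*\}\ge1/2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices A and B.
\end{proof}

The lower bounds use only diagonal matrices $K$. The theorem therefore also holds under the stronger assumption $\|K-I_p\|\le\epsilon$. It is the residual variances that determine the efficiency, and bounded residual correlation has no effect on it.

A precision estimator with accuracy about $n^{-1/2}$ falls under (ii) whenever $p=n^\gamma$ with $\gamma>1$. Within this range, improving the rate of the estimator does not improve the guarantee. The squared separation, which governs the exponent of the error rate, is halved in the worst case. Part (ii) also shows that a rule which is fully efficient under exact decorrelation cannot have any positive efficiency on $\mathcal P(\epsilon)$.

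We next compare the rules in the setting of \cite{KPP}.

\begin{theorem}\label{thm:plugin}
Let $\theta$ have $\lfloor p^a\rfloor$ coordinates equal to $\Delta=p^b$ and all others zero, where $0<a<1$.
\begin{enumerate}
\item[(i)] If $b>0$ or $a+b>1/2$, then $V_*$ exceeds a positive power of $p$, and the rule of Theorem~\ref{thm:main} has $V\to\infty$ in probability, for all $K$ with $\|K\|\le\kappa$ and $\max_j|K_{jj}-1|\le\epsilon$.
\item[(ii)] If $b>0$, $a+2b<1/2-c$ and $K=(1+\epsilon)I_p$, the NPMLE rule has $V\to0$ in probability.
\item[(iii)] If $b>0$, $a+2b<1/2$ and $K=vI_p$ with $1\le v\le3/2$, the NPEB rule has $V\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

In (ii) and (iii) the error rate tends to $1/2$. Thus consistency of the precision estimator does not justify the NPMLE rule, even when it holds at a polynomial rate in operator norm.

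Part (iii) with $v=1$ contradicts the inclusion $\mathcal R_{NPEB}\supset C$ in Theorem 1 of \cite{KPP}. The proof there approximates NPEB by the Bayes rule for noise variance $1+1/L$. That approximation would require a factor $1+1/L$ in front of $\hat f'/\hat f$. The estimator displayed in \cite{KPP} lacks this factor and leaves a weight of order $z_j/L$ on typical null coordinates.

\section{Concluding Remarks}\label{sec:conclusion}

We have found the cost of inexact decorrelation at every polynomial level of accuracy. The cost comes from a failure of identification. For polynomially small variance errors, the optimal direction is known only to lie in a quadrant of a plane. For errors of constant order, the same distribution of $z$ can arise with about $\sqrt{\log p}$ nearly orthogonal optimal directions.

The lower bounds concern weights computed from $z$. This is how the rules for the mean difference in \cite{KPP} operate, and it is unavoidable when only summary statistics are available. Fresh information on $K$ changes the problem, as the results on replicates in \cite{Ho,ISSM} would suggest. Suppose one residual $\tilde z\sim N_p(0,K)$ is withheld from $\hat\Omega$. Replacing $B_k'(z_j)$ by $\tilde z_j^2B_k'(z_j)$ in $\hat\psi_1$ then removes the bias term in Lemma~\ref{lem:tweedie}, and the same proof gives efficiency $1$ for every $c\ge0$.

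We have not determined the sharp constant in Theorem~\ref{thm:main}(iii), or the transition when $\epsilon\to0$ more slowly than every power of $p$. The exponent $10$ and the tuning constants were chosen to simplify the proofs. We make no claim about the performance of these particular rules at moderate $p$.

\appendix

\section{Lemmas for Theorem 1}

We prove the guarantees along an arbitrary sequence of parameters in $\mathcal P(\epsilon)$, which gives uniformity. We take $p$ large. Inequalities between random quantities are understood to hold with probability tending to one. Constants in $\lesssim$ depend at most on $\kappa,\epsilon_0,c$.

Let $W^+=[-T-1,T+1]$. With probability tending to one, no $z_j$ with $|\theta_j|>2T$ falls in $W^+$. Let $F_{\rm b},G_{\rm b}$ be the contributions of these indices to $F,G$. Deleting them changes $G/\sqrt F$ by at most $|G_{\rm b}|/\sqrt{F_{\rm b}}+2T\sqrt{F_{\rm b}}$. This is $o(1)$ in $L^2(W^+)$, because $\sum_{|\theta_j|>2T}\theta_j^2P(z_j\in W^+)=o(1)$. \emph{In all computations on $W^+$ we therefore omit these indices.} In particular, $|\psi_*|\le2T$ and $|F'/F|\lesssim T$ on $W^+$.

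The first lemma is standard.

\begin{lemma}\label{lem:var}
For square integrable $g_j$, $\operatorname{Var}\sum_jg_j(z_j)\le2\kappa\sum_j\operatorname{Var}g_j(z_j)$. The same holds for functions $g_j(z_j,\tilde z_j)$, where $\tilde z\sim N_p(0,K)$ is independent of $z$.
\end{lemma}

\begin{proof}
The correlation matrix $K_0$ of $z$ has norm at most $2\kappa$. Expand each $g_j$ in orthonormal Hermite polynomials of the standardized variables. Different polynomials are uncorrelated. A given polynomial of total degree $m\ge1$, evaluated at $j=1,\dots,p$, has the Hadamard power $K_0^{\circ m}$ as its covariance matrix. Schur's product theorem gives $\|K_0^{\circ m}\|\le\|K_0\|$.
\end{proof}

Put $n_k=\int_{I_k}F$, $m_k=\int_{I_k}G$ and $I_k^+=[x_k-h,x_k+h]$. Let $d\in\mathcal H$ equal $m_k/(N_k+\lambda)$ on $I_k$ and $x$ outside $W$. If $\psi\in\mathcal H$ vanishes outside $W$, then $\ip{d}{\psi}=\int\psi G$.

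\begin{lemma}\label{lem:bins}
The following statements hold.
\begin{enumerate}
\item[(a)] With $r_k=\sup_{x\in I_k^+}|hG(x)-m_k|$, we have $\sum_kr_k^2/n_k=o(V_*^2)$.
\item[(b)] $\hat F=\{1+o_p(1)\}(F+\lambda/h)$ uniformly on $W$.
\item[(c)] $\int_W(d-\psi_*)^2\hat F=o_p(V_*^2)$ and $\sum_{z_j\notin W}z_j^2=\int_{W^c}x^2F+o_p(V_*^2)$. Moreover, $\nh{d}=\{1+o_p(1)\}V_*$.
\item[(d)] $\sup_{\nh{\psi}\le1}|\theta^\top\psi(z)-\ip{d}{\psi}|=O_p(L^{-1/2}V_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=1/(50T)$. For $x\in W^+$ and complex $|\zeta|\le r$, we have $|f_j(x+\zeta)/f_j(x)-1|\le1/2$. Hence $\psi_*$ is analytic and bounded by $6T$ on this disc. On $J=[x-r/2,x+r/2]$ it is within $1/p$ of its Taylor polynomial $P$ of degree $2T$.

For a polynomial of degree $m$, the Markov and Nikolskii inequalities state that $\sup_J|P'|\le2m^2r^{-1}\sup_J|P|$ and $\sup_JP^2\le(m+1)^2r^{-1}\int_JP^2$. So the oscillation $o_k$ of $\psi_*$ on any $I_k^+\subset J$ satisfies
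\[
o_k^2\lesssim h^2T^8r^{-1}\int_J\psi_*^2+p^{-2}.
\]
The function $F$ varies by a bounded factor on $J$. Cover the sets $I_k^+$ by such intervals in $W^+$ with bounded overlap. This gives $\sum_kn_ko_k^2\lesssim L^{-2}V_*^2+1$. Finally, $hF=\{1+o(1)\}n_k$ uniformly on $I_k^+$, so $r_k\le o(1)|m_k|+2n_ko_k$. Since $\sum_km_k^2/n_k\lesssim V_*^2$, (a) follows.

(b) By Lemma~\ref{lem:var} and Chebyshev's inequality, $P\{|N_k-n_k|>L^{-1/2}(n_k+\lambda)\}\lesssim L^{-7}$. There are $O(L^6)$ bins.

(c) For a function of size $O(T)$, the term $\lambda/h$ contributes $O(L^{16})=o(V_*^2)$ to its squared norm on $W$. By (a) and (b), we obtain both $\int_W(d-G/\hat F)^2\hat F=o_p(V_*^2)$ and $\int_W(G/\hat F-\psi_*)^2\hat F=o_p(V_*^2)$. This proves the first assertion.

Since $v_j\le3/2$, we have $\sum_jE(z_j-\theta_j)^2\mathbf 1\{|z_j-\theta_j|>2\sqrt L\}=o(1)$. By Jensen's inequality, for $t\ge\sqrt L$,
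\begin{equation}\label{eq:tail}
\int_{|x|>t}(\psi_*-x)^2F\le\sum_jE(z_j-\theta_j)^2\mathbf 1\{|z_j|>t\}\le\frac{4L}{t^2}\int_{|x|>t}x^2F+o(1).
\end{equation}
Taking $t=T$ shows that $S=\int_{W^c}x^2F$ equals $\int_{W^c}\psi_*^2F+o(V_*^2)$. The sum $\sum_{z_j\notin W}z_j^2$ has mean $S+o(1)$. By Lemma~\ref{lem:var}, its variance is $O(T^2S+1)$: indices with $|\theta_j|\le2T$ contribute negligibly beyond $|z_j|=3T$, and each remaining term has variance $O(\theta_j^2)$ and mean of order $\theta_j^2$. The other two assertions follow.

(d) The sum $M_k=\sum_j\theta_j\mathbf 1\{z_j\in I_k\}$ has mean $m_k$ and variance $O(T^2n_k)$. Hence $\sum_k(M_k-m_k)^2/(N_k+\lambda)=O_p(L^8)$. For all $z_j\notin W$ we have $|\theta_j-z_j|\le2\sqrt L\le2L^{-1/2}|z_j|$. Now apply the Cauchy--Schwarz inequality and (c).
\end{proof}

By (d) and $\|\psi(z)\|\le\nh{\psi}$, every data dependent $\psi\in\mathcal H$ satisfies
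\begin{equation}\label{eq:reduce}
V\ge\{1-o_p(1)\}\frac{\ip{d}{\psi}}{\nh{\psi}}\qquad\text{provided that }\frac{\ip{d}{\psi}}{\nh{\psi}}\gtrsim L^{-1/4}V_* .
\end{equation}

Let $s_j=v_j-1$, $R=\sum_js_jf_j$ and $\|U\|_F^2=\int_{W^+}U^2/F$.

\begin{lemma}\label{lem:tweedie}
We have $\nh{\hat\psi_1-d+[R']}=o_p(V_*)$ and $\|R'\|_F\le\epsilon\sqrt{2p}$. Also, $\nh{[U]}\le2\|U\|_F$ for all $U$.
\end{lemma}

\begin{proof}
Since $\theta_jf_j=xf_j+v_jf_j'$, the numerator of $\hat\psi_1$ on $I_k$ has mean
\[
\int B_k(xF+F')=\int B_kG-\int B_kR'.
\]
Here $|\int B_kG-m_k|\le r_k$. The numerator has variance $O(h^{-2}n_k)$ by Lemma~\ref{lem:var}, so its fluctuations contribute $O_p(L^{16})$ to the squared norm. Lemma~\ref{lem:bins}(a,b) gives the first assertion. The other two follow from the Cauchy--Schwarz inequality in the forms $(R')^2/F\le\sum_js_j^2(f_j')^2/f_j$ and $(\int B_kU)^2\le2n_k\int B_kU^2/F$, together with $\sum_kB_k\le1$.
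\end{proof}

For $t>0$ put $\bar f_j(t)=f_j(t)+f_j(-t)$, $\bar F=\sum_j\bar f_j$ and $D(t)=G(t)-G(-t)$.

\begin{lemma}\label{lem:sign}
For $t>0$ we have $D(t)=\sum_j\theta_j\tanh(\theta_jt/v_j)\bar f_j(t)\ge0$, and
\[
\{F(t)-F(-t)\}^2\le2t\bar F(t)D(t),\qquad \int_t^\infty D^2/\bar F\le\int_{|x|>t}G^2/F .
\]
\end{lemma}

\begin{proof}
The identity follows from $f_j(t)-f_j(-t)=\tanh(\theta_jt/v_j)\bar f_j(t)$. Both inequalities follow from the Cauchy--Schwarz inequality. For the first we also use $\tanh^2x\le x\tanh x$ and $v_j\ge1/2$.
\end{proof}

\section{Proof of Theorem 1}

\subsection*{Claim I: the case $c\ge1/2$}

Whenever $\epsilon\sqrt p=o(V_*)$, Lemma~\ref{lem:tweedie} gives $\nh{\hat\psi_1-d}=o_p(V_*)$. Then \eqref{eq:reduce} and Lemma~\ref{lem:bins}(c) give $V\ge\{1-o_p(1)\}V_*$. This covers $c\ge1/2$.

For the converse take $\theta=\theta^0=(L^{11},0,\dots,0)^\top$. Using $\psi=\mathbf 1\{x>L^{11}/2\}$ in \eqref{eq:oracle} shows that $V_*=\{1+o(1)\}\|\theta^0\|$, whereas every rule has $V\le\|\theta^0\|$.

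\subsection*{Claim II: the guarantee for $0<c<1/2$}

Put $\tau=\|\theta\|^2/p$. Taking $\psi(x)=x$ in \eqref{eq:oracle} gives $V_*\ge\tau\sqrt p/\sqrt{2+\tau}$. By Lemma~\ref{lem:var},
\[
\|z\|^2/p=1+\tau+O(\epsilon)+O_p\big(\sqrt{(1+\tau)/p}\big).
\]
It is therefore enough to analyze the first branch of $\hat\psi_2$ when $\tau\ge\sqrt\epsilon/2$, and the second when $\tau\le2\sqrt\epsilon$. In the first case $\epsilon\sqrt p=o(V_*)$, and the argument of Claim I applies.

Assume now that $\tau\le2\sqrt\epsilon$. All but $o(p)$ indices have $|\theta_j|\le1/T$, and $\phi_v\asymp\phi$ on $W^+$ for $|v-1|\le\epsilon$. Hence, for $m\le2q$,
\begin{equation}\label{eq:null}
\tau\sqrt p\lesssim V_*,\qquad F\gtrsim p\phi\ \text{ on }W^+,\qquad \|pH_m\phi\|_F\lesssim\sqrt p .
\end{equation}
We show that the bias is nearly polynomial (Step 1), that \eqref{eq:ecf} estimates its nonlinear coefficients (Step 2), and that $d$ lies near the quadrant spanned by $y$ and $y_\perp$ (Step 3).

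\medskip\noindent\textit{$\bullet$ Proof of Step 1.}
Let $G_2=\sum_j\theta_j^2f_j$. We first check that $\|G_2\|_F\lesssim T^3V_*$. The range $|x|\le1$ contributes $O(p\tau^2)$ to the squared norm, by \eqref{eq:null}. Let $1\le t=|x|\le T+1$. If $F(x)\ge F(-x)/2$, then $G_2(x)\lesssim TD(t)$ gives $G_2^2/F\lesssim T^2D^2/\bar F$. Otherwise Lemma~\ref{lem:sign} gives $\bar F\le18tD$, and so $G_2^2/F\le16T^4\bar F\lesssim T^6D^2/\bar F$. Integrating and using Lemma~\ref{lem:sign} proves the bound.

On $W^+$ we have
\[
|f_j'(x)-\phi_{v_j}'(x)+\theta_j\phi_{v_j}''(x)|\lesssim T^3\theta_j^2\{\phi(x)+f_j(x)\}.
\]
For $|\theta_j|\le1/T$ this is Taylor's theorem. Otherwise each of the three terms on the left obeys the bound. After multiplication by $s_j$ and summation, the remainders have $\|\cdot\|_F$-norm $O(\epsilon T^6V_*)=o(V_*)$.

Next expand $\phi'_{1+s}$ and $\phi''_{1+s}$ through order $s^{q-1}$, using $\partial_s\phi_{1+s}=\phi_{1+s}''/2$. The resulting error in $R'$ is $O(p\epsilon^{q+1}T^{2q+3}\phi)$, whose norm is $o(1)$. With
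\[
\gamma_{2r}=\frac1p\sum_j\frac{(s_j/2)^r}{r!},\qquad\gamma_{2r+1}=\frac1p\sum_j\theta_j\frac{(s_j/2)^r}{r!},
\]
where the sums run over $|\theta_j|\le2T$, we obtain
\begin{equation}\label{eq:poly}
\Big\|R'+\sum_{m=2}^{2q+1}2\lfloor m/2\rfloor\gamma_m\,pH_{m-1}\phi\Big\|_F=o(V_*).
\end{equation}

\medskip\noindent\textit{$\bullet$ Proof of Step 2.}
Since $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$, the right side of \eqref{eq:ecf} has mean
\[
\frac1p\sum_je^{\mathrm i\xi\theta_j}e^{-s_j\xi^2/2}=\sum_{m=0}^{2q+1}\gamma_m(\mathrm i\xi)^m+O(\xi_0^2\tau+p^{-1}).
\]
Here the indices with $|\theta_j|>2T$ contribute $O(\tau)$. Its standard deviation is $O(Lp^{-1/2})$ by Lemma~\ref{lem:var}. The system \eqref{eq:ecf} is a fixed invertible Vandermonde system in the unknowns $\hat\gamma_m\xi_0^m$. Therefore
\[
\hat\gamma_m-\gamma_m=O_p(\xi_0^{2-m}\tau+Lp^{-1/2}).
\]
For $m\ge3$ this is $o_p(V_*/\sqrt p)$, because $\xi_0\to\infty$. Combining it with \eqref{eq:null}, \eqref{eq:poly} and Lemma~\ref{lem:tweedie} gives
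\begin{equation}\label{eq:line}
\nh{\hat d-d-2\gamma_2[pH_1\phi]}=o_p(V_*).
\end{equation}

\medskip\noindent\textit{$\bullet$ Proof of Step 3.}
By \eqref{eq:null},
\[
\|x(F-p\phi)\|_F^2\lesssim T^2\int_{W^+}|F-p\phi|\lesssim T^2p(\sqrt\tau+\epsilon)=o(p).
\]
Let $\iota_W=\iota\mathbf 1_W$. Lemma~\ref{lem:bins}(b) gives $\nh{[xF]-\iota_W}=o_p(\sqrt p)$ and $\nh{\iota_W}\asymp\sqrt p$. So $y$ is within $o_p(1)$ of $\iota_W/\nh{\iota_W}$. Since $\ip{d}{\iota_W}=\int_0^T\iota D\ge0$, it follows that $\ip{d}{y}\ge-o_p(V_*)$.

Together with \eqref{eq:line}, this shows that $d$ is within $o_p(V_*)$ of $d_1y+d_2y_\perp$ for some $d_1,d_2\ge0$. Both $\cos\alpha'$ and $\sin\alpha'$ are at least $\sin\beta$. Hence
\[
\ip{d}{\hat\psi_2}\ge(d_1+d_2)\sin\beta-o_p(V_*)\ge\{\sin\beta-o_p(1)\}V_*.
\]
On $\mathcal P(0)$ we have $\gamma_2=0$, so $\nh{\hat d-d}=o_p(V_*)$ and $\alpha\le\pi/2+o_p(1)$. Then $|\alpha-\alpha'|\le\beta+o_p(1)$, and $\ip{d}{\hat\psi_2}\ge\{\cos\beta-o_p(1)\}V_*$. Both efficiencies now follow from \eqref{eq:reduce}.

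\subsection*{Claim III: the lower bound for $0<c<1/2$}

Normalize the rule so that $\|w\|\in\{0,1\}$, and let $\theta^0$ be as in Claim I. We compare two models:
\[
\text{(A)}\ \ \theta=\theta^0,\ K=(1+\epsilon)I_p;\qquad\qquad\text{(B)}\ \ \theta\sim N_p(\theta^0,\epsilon I_p),\ K=I_p .
\]
In both, $z\sim N_p(\theta^0,(1+\epsilon)I_p)$. Put $\zeta=(z-\theta^0)/\|z-\theta^0\|$.

Under (A), $V/V_*=w_1+o(1)$, so $w_1\ge\rho-o_p(1)$. In particular $\rho\le1$, which settles the case $\rho_0=0$. Under (B),
\[
V_*\ge\|\theta\|^2/\sqrt{p+\|\theta\|^2}=\{1+o_p(1)\}\epsilon\sqrt p ,
\]
so the parameter lies in $\mathcal P(0)$ with probability tending to one. Given $z$, the vector $\theta$ is normal with mean $\theta^0+\epsilon(z-\theta^0)/(1+\epsilon)$ and covariance $\epsilon I_p/(1+\epsilon)$. Since $\|\theta^0\|=o(\epsilon\sqrt p)$, we get $V=\epsilon\sqrt p\,\{\zeta^\top w+o_p(1)\}$. For $\rho_0>0$ it follows that $\zeta^\top w\ge\rho_0-o_p(1)$.

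The two conclusions concern the same distribution of $z$. Since $\zeta_1=o_p(1)$, we have $w_1^2+(\zeta^\top w)^2\le1+o_p(1)$. Hence $\rho^2+\rho_0^2\le1$. Finally, $\mathcal P(0)\subset\mathcal P(\epsilon)$, so we may take $\rho_0=\rho$, and $\rho\le1/\sqrt2$.

\subsection*{Claim IV: the guarantee for $c=0$}

In this claim the constants in $\lesssim$ are absolute. Define
\[
Y(x)=\sum_{\theta_jx>0}|\theta_j|\min(1,|\theta_jx|)f_j(x),\qquad u=Y/\hat F^{1/2},\qquad U_0^2=\int_{2\le|x|\le T_0}u^2 .
\]
By Lemma~\ref{lem:sign}, $D(t)\asymp Y(t)+Y(-t)$. The proof has three steps.
\begin{enumerate}
\item[\textit{Step 1}:] $\mathcal J$ partitions $[2,T_0]$, and $\nh{\chi_1}\lesssim L^{1/4}$.
\item[\textit{Step 2}:] $\ip{d}{\chi_1}\gtrsim U_0$.
\item[\textit{Step 3}:] $\ip{d}{\chi_2}/\nh{\chi_2}\ge\frac34\nh{\chi_2}-o_p(V_*)$ and $\nh{d-\chi_3}\lesssim U_0+\nh{\chi_2}+o_p(V_*)$.
\end{enumerate}
Since $\ip{d}{\chi_3}/\nh{\chi_3}\ge\nh{d}-2\nh{d-\chi_3}$, these steps give, for small $\eta_2$,
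\[
\ip{d}{\hat\psi_3}\ge\{\eta_2-o_p(1)\}V_*,\qquad\nh{\hat\psi_3}\lesssim L^{1/4}.
\]
The claim then follows from \eqref{eq:reduce}.

\medskip\noindent\textit{$\bullet$ Proof of Step 1.}
Sums of log-convex functions are log-convex, and $v_j\ge1/2$. Hence $\Lambda(x)=\log\{F(x)+\lambda/h\}+x^2$ is convex on $W$. For $|x|\le3T_0$ it lies between $0$ and $O(L)$. So $|\Lambda'|\lesssim\sqrt L$ for $|x|\le T_0+1$.

If $J$ is not flat, Lemma~\ref{lem:bins}(b) gives a second difference of $\Lambda$ that exceeds $1$, with step at most $|J|$. Then $\Lambda'$ increases by at least $1/|J|$ across $3J$ or $-3J$. There are therefore $O(\ell\sqrt L)$ nonflat intervals of length $\ell$. In particular there are none of length $h$, so $\mathcal J$ is a partition. Summing over dyadic $\ell$ gives $O(\sqrt L)$ nonflat intervals in all. Each member of $\mathcal J$ has length one or has a nonflat parent. Thus
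\[
\nh{\chi_1}^2\lesssim\int\omega^2\le3\,\#\mathcal J\lesssim\sqrt L .
\]

\medskip\noindent\textit{$\bullet$ Proof of Step 2.}
Let $x$ be light, $t=|x|$ and $G_-(x)=\sum_{\theta_jx<0}|\theta_j|f_j(x)$. Lemma~\ref{lem:bins}(b) gives $\hat F_s(t)\lesssim F(-x)-F(x)$. By Lemma~\ref{lem:sign}, this implies $\hat F_s(t)\lesssim tD(t)$. Consequently,
\begin{equation}\label{eq:light}
\frac{G_-(x)^2}{\hat F(x)}\lesssim\sum_{\theta_jx<0}\theta_j^2e^{-2|\theta_j|t/v_j}f_j(-x)\lesssim\frac{\hat F_s(t)}{t^2}\lesssim\frac{D(t)^2}{\hat F_s(t)} .
\end{equation}
For small $\eta_1$ we deduce that
\begin{equation}\label{eq:pair}
\chi_1(t)G(t)+\chi_1(-t)G(-t)\gtrsim\omega(t)\{u(t)+u(-t)\}.
\end{equation}
Indeed, the first term of $\chi_1$ contributes $\omega D/\hat F_s^{1/2}$, which dominates $\omega u$ at each of the points $\pm t$ that is not light. At a light point the second term contributes at least $\eta_1\omega(Y-G_-)/\hat F^{1/2}$, and \eqref{eq:light} absorbs the negative part.

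Now let $J\in\mathcal J$, $t\in J$ and $0\le r\le|J|$. We have $f_j(t)^2\le e^2f_j(t+r)f_j(t-r)$ and $t\le2(t-r)$. The Cauchy--Schwarz inequality gives $Y(t)^2\lesssim Y(t+r)Y(t-r)$. By flatness, $u(t)\lesssim u(t+r)+u(t-r)$. Averaging over $r$ yields
\[
|J|^{1/2}\sup_Ju\lesssim|J|^{-1/2}\int_{3J}u\le\int_0^\infty\omega u .
\]
Also $\int_Ju^2\le(|J|^{1/2}\sup_Ju)\int_J\omega u$. Summing over $\mathcal J$ gives $\int_2^{T_0}u^2\lesssim(\int_0^\infty\omega u)^2$. The same holds for $u(-t)$, and \eqref{eq:pair} completes the step.

\medskip\noindent\textit{$\bullet$ Proof of Step 3.}
By \eqref{eq:tail} with $t=T_0$ and Lemma~\ref{lem:bins}(b,c),
\[
\nh{\chi_2}^2=\int_{|x|>T_0}x^2F+o_p(V_*^2),\qquad\nh{d\mathbf 1_{\{|x|>T_0\}}-\chi_2}\le\tfrac14\nh{\chi_2}+o_p(V_*).
\]
This proves the first assertion and bounds $d-\chi_3$ on $|x|>T_0$. With Lemma~\ref{lem:sign} it also gives
\[
Q^2:=\int_2^\infty D^2/\bar F\lesssim U_0^2+\nh{\chi_2}^2+o_p(V_*^2).
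\]

Let $x=x_k\in[-T_0,T_0]$ and $t=|x|$, and put $\mathcal E_k=\{G(x)/\hat F(x)-\chi_3(x)\}^2\hat F(x)$. By Lemma~\ref{lem:bins}(a), the rest of $\nh{d-\chi_3}^2$ is at most $2h\sum_k\mathcal E_k+o_p(V_*^2)$. For $|x|\ge2$, the function $u$ varies by a bounded factor on each bin. So it suffices to prove
\begin{equation}\label{eq:point}
\mathcal E_k\lesssim\{u(x)^2+u(-x)^2\}\mathbf 1\{t>2\}+Q^2/(1+t^2)+L^6 .
\end{equation}
Note that $D^2/\hat F_s\lesssim u(x)^2+u(-x)^2$. If $t>2$ and $x$ is light, then $\chi_3(x)=0$ and $|G|\le Y+F/t+G_-$. In this case \eqref{eq:point} follows from \eqref{eq:light}.

For the other cases put
\[
\bar N(t)=\sum_jP(|z_j|>t),\qquad A(t)=E\hat A(t)=\frac12\sum_j\int_{t-\theta_j}^{t+\theta_j}\phi_{v_j}.
\]
Let $Z=\#\{j:|\theta_j|>t\}$ if $t>2$, and $Z=\sum_j\min(\theta_j^2,1)$ if $t\le2$. Write $D_0=D(t)\mathbf 1\{t>2\}$, and evaluate $G$ and $\hat F$ at $x$. We claim that
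\begin{equation}\label{eq:four}
\begin{gathered}
\bar N(t)\lesssim\hat F+Z,\qquad\frac{Z^2}{\hat F+Z}\lesssim\frac{Q^2}{1+t^2},\\
|G-A(t)|\lesssim D_0+Z,\qquad\frac{(|G|-\hat F)_+^2}{\hat F}\lesssim\frac{D_0^2}{\hat F}+\frac{Z^2}{\hat F+Z}.
\end{gathered}
\end{equation}

Suppose that $t>2$ and $x$ is not light, so that $\hat F\ge\hat F_s/4$. The first bound is Mills' inequality for the indices with $|\theta_j|\le t$. The second follows from the first and $tZ\lesssim\int_t^\infty D\le Q\bar N(t)^{1/2}$. For the third, if $|\theta_j|\le t$, then $\phi_{v_j}$ is monotone between $t-|\theta_j|$ and $t+|\theta_j|$. So the $j$th term of $G-A$ is at most the $j$th term of $D$ in absolute value. The other indices contribute $O(D+Z)$. The fourth bound follows from $|G|\le F/2+O(D)$.

Suppose instead that $t\le2$. Then $\bar N(t)\le p\lesssim\hat F+Z$ and $Z\lesssim\int_2^\infty D\le Q\sqrt p$, which give the first two bounds. The $j$th term of $G-A$ is $O\{\min(\theta_j^2,1)\}$, which gives the third. For the fourth, $(|G|-\hat F)_+\le\sum_{|\theta_j|>1/2}|\theta_j|f_j\lesssim\min\{Z,(Z\hat F)^{1/2}\}$. This proves \eqref{eq:four}.

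By Lemma~\ref{lem:var} and Chebyshev's inequality, $|\hat A-A|\le L^3\bar N^{1/2}$ at all of the $O(L^{11/2})$ midpoints considered. Since $\hat F\ge L^{13}$, this gives $|\hat A-A|\lesssim L^3\hat F^{1/2}+Z$. By the definition of $\chi_3$ and \eqref{eq:four},
\[
\mathcal E_k\lesssim\frac{(|G|-\hat F)_+^2}{\hat F}+\min\Big\{\hat F,\frac{(G-\hat A)^2}{\hat F}\Big\}\lesssim\frac{D_0^2}{\hat F}+\frac{Z^2}{\hat F+Z}+L^6,
\]
and \eqref{eq:point} follows.

\subsection*{Claim V: the lower bound for $c=0$}

We construct $M\asymp\sqrt L$ priors under which $z$ has the same distribution (Step 1), and show that no rule serves all of them (Step 2). The positive constants $c_0,c_1,c_2$ depend only on $\epsilon=\epsilon_0$.

\medskip\noindent\textit{$\bullet$ Proof of Step 1.}
Let $k(t)=4e^{-t^2/\epsilon}(1-e^{-t^2/\epsilon})$. This function has Gaussian tails, and attains its nondegenerate maximum $1$ only at $|t|=t_0=\sqrt{\epsilon\log2}$. Hence the functions $k_i(t)=k(t/i)^{i^2}$ satisfy, uniformly in $i\ge1$,
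\begin{equation}\label{eq:bump}
k_i(t)\le e^{-c_1(|t|-it_0)^2}\ \text{ for all }t,\qquad k_i\gtrsim1\ \text{ on }[it_0,it_0+1].
\end{equation}
Define the positive measures
\[
\nu_i(dt)=p^{-1/4}\,i^{-1}e^{-t^2/2}k_i(t)\,dt .
\]
By the binomial theorem, $\nu_i$ is a signed combination of centered normal laws with variances in $(0,\epsilon]$. That is, $\nu_i=\int N(0,s)\,\Gamma_i(ds)$, where $\Gamma_i$ has total variation at most $2\cdot8^{i^2}p^{-1/4}$.

Let $M=\lfloor c_0\sqrt L\rfloor$, with $c_0$ so small that $\sum_{i\le M}|\Gamma_i|$ has mass at most $p^{-1/8}$ and $(2Mt_0+1)^2\le L/16$. Complete $\sum_{i\le M}|\Gamma_i|$ to a probability measure $\Gamma$ by adding an atom at $0$. Under the $i$th prior, $K=\operatorname{diag}(1+s_j)$, and the pairs $(\theta_j,s_j)$ are independent with law
\[
\nu_i\otimes\delta_0+\delta_0\otimes(\Gamma-\Gamma_i).
\]
This is a probability measure, since $\Gamma\ge\Gamma_i$ and $\nu_i,\Gamma_i$ have the same total mass. Under each prior, the $z_j$ are independent with the same density $f=\int\phi_{1+s}\Gamma(ds)$. We have $f\ge\phi/2$ everywhere, and $f\le2\phi$ for $x^2\le L/16$.

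\medskip\noindent\textit{$\bullet$ Proof of Step 2.}
Under the $i$th prior, $E(\theta_j\mid z)=(g_i/f)(z_j)$, where $g_i(x)=\int t\phi(x-t)\nu_i(dt)$. Completing the square gives
\[
\frac{g_i(x)}{\sqrt{\phi(x)}}=(2\pi p)^{-1/4}\int\frac ti\,k_i(t)\,e^{-(x-2t)^2/4}\,dt .
\]
By \eqref{eq:bump}, pairing $t$ with $-t$ for the lower bound,
\begin{equation}\label{eq:gi}
\frac{|g_i(x)|}{\sqrt{\phi(x)}}\lesssim p^{-1/4}e^{-c_2(|x|-2it_0)^2},\qquad\frac{g_i}{\sqrt\phi}\gtrsim p^{-1/4}\ \text{ on }J_i=[2it_0,2it_0+1].
\end{equation}

Use $\psi=\phi^{-1/2}\mathbf 1_{J_i}$, which is $O(p^{1/64})$, in \eqref{eq:oracle}. Under the $i$th prior, the numerator and the squared denominator are sums of independent terms. Their means are $\gtrsim p^{3/4}$ and $\le2p$ respectively, and their variances are $O(p^{17/16})$. So $V_*\gtrsim p^{1/4}$ with prior probability tending to one, uniformly in $i$. On this event the parameter lies in $\mathcal P(\epsilon)$.

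Now take any rule, normalized so that $\|w\|\in\{0,1\}$. By the Cauchy--Schwarz inequality and \eqref{eq:gi},
\[
\sum_{i=1}^ME\big|w^\top(g_i/f)(z)\big|\le\Big\{p\int\frac{(\sum_i|g_i|)^2}f\Big\}^{1/2}\lesssim p^{1/4}M^{1/2}.
\]
Given $z$, the $\theta_j$ are independent. Hence $E\operatorname{Var}(\theta^\top w\mid z)\le E\max_j\theta_j^2\lesssim L$ under each prior. For some $i$ we therefore have $E|V|\lesssim p^{1/4}M^{-1/2}$ under the $i$th prior.

By Markov's inequality, for a large constant $C$, the event that $(\theta,K)\in\mathcal P(\epsilon)$ and $V\le CL^{-1/4}V_*$ has probability at least $1/2$ under this prior. The same bound must then hold at some fixed parameter in $\mathcal P(\epsilon)$.

\medskip
Claims I to V prove Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem 2}

Let $l=\lfloor p^a\rfloor$.

(i) Taking $\psi=1$ in \eqref{eq:oracle} gives $V_*\ge l\Delta/\sqrt p$. If $b>0$, taking $\psi=\mathbf 1\{x>\Delta/2\}$ gives $V_*\ge\{1-o(1)\}\Delta\sqrt l$. In either case Theorem~\ref{thm:main} applies.

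(ii) By the gradient characterization of the NPMLE \cite{Lin}, every support point of $\hat\Pi$ maximizes $t\mapsto\sum_j\phi(z_j-t)/\hat f(z_j)$. Such a point lies in $[\min_jz_j,\max_jz_j]$, and the second derivative there is nonpositive:
\[
\sum_j\{(z_j-t)^2-1\}\phi(z_j-t)/\hat f(z_j)\le0 .
\]
Integrate this against $\hat\Pi$. Since $w_j$ is the posterior mean under $\hat\Pi$, Jensen's inequality gives $\|z-w\|^2\le p$. As $\|\theta\|=o(\epsilon\sqrt p)$ and $\epsilon\sqrt p\to\infty$, we obtain
\[
\|w\|\ge\|z\|-\sqrt p\gtrsim\epsilon\sqrt p .
\]
Also $\max_j|w_j|\le\max_j|z_j|\le2\Delta$. Hence $|V|\lesssim l\Delta^2/(\epsilon\sqrt p)\lesssim p^{a+2b+c-1/2}\to0$.

(iii) Since $a<1/2$, the empirical distribution function of $z$ is uniformly within $O_p(p^{-1/2})$ of that of $N(0,v)$. Integration by parts shows that $\hat f$ and $\hat f'$ are uniformly within $O_p(Lp^{-1/2})$ of $\phi_{v+1/L}$ and its derivative. Thus, uniformly over $z_j\in[1,2]$,
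\[
w_j=\Big(1-\frac1{v+1/L}\Big)z_j+O_p(Lp^{-1/2})\ge\frac1{3L}.
\]
A positive fraction of the coordinates lies in $[1,2]$, so $\|w\|\gtrsim\sqrt p/L$. For every $j$, we have $|\hat f'(z_j)/\hat f(z_j)|\le L\max_i|z_i-z_j|\lesssim L\Delta$. Hence $|V|\lesssim L^2p^{a+2b-1/2}\to0$. \qed

\end{document}
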